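# ON THE MAXIMUM PRINCIPLE FOR CRITICAL COHOMOLOGY CLASSES

Claude

*Autonomous unpublished manuscript*

## Introduction.

The maximum principle is usually proved for a process which is optimal or, more generally, which leads to the boundary of an attainable set. Hoàng Tụy [11, Theorem 1] put this in abstract form. A system $\Phi(q)\in M$, $q\in C$, where $M$ is a closed convex cone in $R^k$, is *critical* if arbitrarily small translations of $M$ make it unsolvable. Under mild approximation hypotheses, a solution of a critical system has a multiplier. Later work, notably that of Sussmann [15], requires much less regularity, but still starts from a separation property of this kind. It does not cover extremals of saddle type, at which the solution set changes its shape without becoming empty.

In this paper the existence of a solution is replaced by the survival of a cohomology class of any degree $j$. In section 1 we assume approximation hypotheses like those of [11], uniformly on a compact set of solutions. We prove that if this set carries a critical class, then one of its points has a multiplier. When second-order variations are available, the same multiplier satisfies a sharp bound on the Morse index. Theorem 1 of [11] is recovered by taking $j=0$, a single solution, and no second-order variations. No constraint qualification is imposed, and $C$ need not be complete.

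In section 2 we verify the hypotheses for convex-under-switching families of differential equations whose vector fields have linear growth and lie in a $C^1$-compact set. Section 3 treats control problems for such families, with $C^1$ boundary data and bounded admissible initial states. Every finite cohomological minimax value of the original, nonconvex problem is the cost of a relaxed Pontryagin extremal, whether or not the value is attained. (For a relative class, the value must exceed the cost on the base set.) For absolute classes, relaxation can lower a minimax value only if there is an abnormal extremal.

The closest earlier results known to us are the following. For $j=0$ and smooth data, index bounds without constraint qualification are due to Agrachev and Sarychev [4] and to Arutyunov [6], where finer statements for that case can be found. The degree-zero results on unattained infima and on relaxation go back to Warga [18]; see also [7], [13]. For $j>0$ and unconstrained smooth functionals, the index bound is due to Lazer and Solimini [12] and to Viterbo [17]. Critical point theory on metric spaces [9] assumes completeness and yields points of zero weak slope.

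Morse theory for control problems was developed in [5], [16], [8], under regularity assumptions which make the admissible set a manifold, possibly with corners. Agrachev, Boarotto and Lerario [2] proved a minimax principle for the sub-Riemannian energy in the presence of singular curves, provided these have corank one, are strictly abnormal and violate the Goh condition. Here the control set may be nonconvex, even finite, and abnormal processes are unrestricted. Our conclusions are cohomological, so they do not contain the deformation theorem of [2].

Throughout, $H^*$ is Čech cohomology with coefficients in a fixed field. We use its standard properties for compact pairs (continuity, strong excision, Mayer–Vietoris), and the fact that a class on a compact subset of a metric space extends to a neighbourhood [14, Chapter 6]. We also use the Vietoris–Begle theorem [14, Theorem 6.9.15]: *a continuous surjection of compact metric spaces whose fibres have zero reduced cohomology in degrees $<n$ induces a bijection in cohomology in degrees $<n$ and an injection in degree $n$.*

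## 1. An abstract maximum principle in every degree.

Let $Q$ be a metric space, $C$ an arbitrary subset of $Q$, $\Phi:Q\to R^k$ a continuous mapping $(k\ge1)$, and $M$ a closed convex cone in $R^k$. Put $M^*=\{\Lambda:\Lambda y\ge0\text{ for all }y\in M\}$. We write $W$ and $S$ for the closed unit ball and the unit sphere of $R^k$, and $\Delta=\{s\in R^h:s_i\ge0,\ \sum s_i=1\}$.

Let $Z\subset Q$ be compact. It need not lie in $C$. Assume that:

(I) We are given a nonempty set $\mathcal A$ of continuous mappings $a:Z\to R^k$, a vector space $V$ and, for each $z\in Z$, a linear mapping $b_z:V\to R^k$ and a quadratic mapping $B_z:V\to R^k$. For fixed $v$, both $b_zv$ and $B_z(v)$ are continuous in $z$. If $V\ne\{0\}$, the zero mapping belongs to $\mathcal A$.

(II) For all $a_1,\dots,a_h\in\mathcal A$, every compact subset $D$ of a finite-dimensional subspace of $V$ and every $\eta>0$, there are $\varepsilon\in(0,\eta)$ and a continuous mapping $\xi_\varepsilon:Z\times\Delta\times D\to C$ such that, for all $(z,s,v)$, the point $\xi_\varepsilon(z,s,v)$ is at distance less than $\eta$ from $z$ and

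$$\Phi(\xi_\varepsilon(z,s,v))\in\Phi(z)+\varepsilon b_zv+\varepsilon^2\Big(B_z(v)+\sum s_ia_i(z)+\eta W\Big)+M.\tag{1}$$

For minimax values we shall use a stronger form of (II):

(III) For all $a_1,\dots,a_h$ and $D$ as above there is a mapping $\xi_\varepsilon(z,s,v)\in Q$, jointly continuous in $(\varepsilon,z,s,v)$ for $0\le\varepsilon\le\varepsilon_0$, such that $\xi_0(z,s,v)=z$ and $\xi_\varepsilon(z,s,v)\in C$ for $\varepsilon>0$. For each $\eta>0$, relation (1) holds on $Z\times\Delta\times D$ for all sufficiently small $\varepsilon$.

These conditions pass to compact subsets of $Z$. They also persist if $Q$ is replaced by a neighbourhood of $Z$, and $C$ by its trace on that neighbourhood. The choice $V=\{0\}$ gives a purely first-order theory.

Let $\varphi:Z\to M$ be continuous. A nonzero vector $\Lambda\in R^k$ is a *$j$-multiplier* at $z$, relative to $\varphi$, if

$$\Lambda\in M^*,\qquad\Lambda\varphi(z)=0,\qquad\Lambda b_z=0,\qquad(\forall a\in\mathcal A)\ \ \Lambda a(z)\le0,\tag{2}$$

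$$\operatorname{ind}\big(\Lambda B_z|\ker b_z\big)+\operatorname{rank}b_z\le j+k-1.\tag{3}$$

Here ind is the supremum of the dimensions of subspaces on which the form is positive definite.

Given a closed set $Z_0\subset Z$ and $\alpha\in H^j(Q,Z_0)$, a compact set $Y\subset Q$ *carries* $\alpha$ if the image of $\alpha$ in $H^j(Y,Y\cap Z_0)$ is nonzero. For $\alpha\in H^j(Q)$ put

$$R(\alpha)=\{y\in R^k:\text{ some compact subset of }C\cap\Phi^{-1}(y+M)\text{ carries }\alpha\}.$$

We call $\alpha$ *critical* if $0\notin\operatorname{int}R(\alpha)$. Since $R(1)=\Phi(C)-M$, criticality of the class $1\in H^0(Q)$ is the notion used in [11].

**THEOREM 1.** *Assume* (I), (II) *and $\Phi(Z)\subset M$. If $Z$ carries a critical class $\alpha\in H^j(Q)$, then some point of $Z$ has a $j$-multiplier relative to $\varphi=\Phi|Z$.*

**THEOREM 2.** *Let $\Phi=(J,\Gamma)$ and $M=R_-\times N$, where $J$ is real-valued and $N$ is a closed convex cone in $R^{k-1}$. Let $\beta\le\infty$, and assume that*

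$$Z=\{q\in Q:\Gamma(q)\in N,\ J(q)\le\beta\}$$

*is compact and satisfies* (I), (III). *For a closed set $Z_0\subset Z$ and $\alpha\in H^j(Z,Z_0)$ put*

$$c=\inf\big\{\max_YJ:\ Y\subset Z\cap C\text{ is compact and carries }\alpha\big\}.\tag{4}$$

*If $c$ is finite and $J<c$ on $Z_0$, then some $z\in Z$ with $J(z)=c$ has a $j$-multiplier relative to $\varphi=(0,\Gamma)$.*

The proofs rest on four lemmas. The first involves no derivatives and takes the place of the usual separation and fixed point arguments. Its conclusion resembles Dold's fixed point transfer [10]. The idea of studying pairs (multiplier, variation) through their projection to the sphere comes from Agrachev's work on quadratic mappings [1].

**Lemma 1.1.** Let $(Z,Z_0)$ be a compact metric pair, $P$ a nonempty compact convex set in a Euclidean space, and $\Psi:Z\times P\to R^k$ a continuous mapping. Suppose that a closed set $T\subset Z\times S\times P$ has the following properties:

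(a) every fibre of $T\to Z\times S$ is nonempty and has zero reduced cohomology in degrees $\le j+k-2$;

(b) $\Psi(z,u)\ne-t\Lambda$ whenever $(z,\Lambda,u)\in T$ and $t>0$.

Put $Y=\Psi^{-1}(0)$ and $Y_0=Y\cap(Z_0\times P)$. Then the projection induces an injection $H^j(Z,Z_0)\to H^j(Y,Y_0)$.

*Proof.* Put $n=j+k-1$, $X=Z\times P$, $X_0=Z_0\times P$, and identify $H^*(X,X_0)$ with $H^*(Z,Z_0)$. Suppose that $\alpha\in H^j(Z,Z_0)$ vanishes on $(Y,Y_0)$. By continuity and excision there is $r>0$ such that $\alpha$ vanishes on $(X_1,X_0)$, where $X_1=X_0\cup\{|\Psi|\le r\}$. Hence $\alpha$ is the image of some $\tilde\alpha\in H^j(X,X_1)$.

Let $X_2=\{|\Psi|\ge r\}$ and $\nu=\Psi/|\Psi|:X_2\to S$. Choose $\sigma\in H^{k-1}(S)$ so that $1,\sigma$ is a basis of $H^*(S)$. By excision there is a unique $\tilde\gamma\in H^n(X,X_1)$ whose restriction to $(X_2,X_1\cap X_2)$ is $\tilde\alpha\smile\nu^*\sigma$. Let $\gamma\in H^n(Z,Z_0)$ be its image.

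Let $\pi:T\to X$ and $\lambda:T\to S$ be the projections, and put $T_i=\pi^{-1}(X_i)$. By (b), the mappings $\nu\pi$ and $\lambda$ are nowhere antipodal on $T_2$, so they are homotopic there. Thus $\pi^*\tilde\gamma$ and $\pi^*\tilde\alpha\smile\lambda^*\sigma$ agree on $(T_2,T_1\cap T_2)$. By excision they are equal in $H^n(T,T_1)$. It follows that

$$\alpha\times\sigma-\gamma\times1\in H^n(Z\times S,Z_0\times S)$$

has zero image in $H^n(T,T_0)$.

By (a), the Vietoris–Begle theorem applies to $T\to Z\times S$ and to $T_0\to Z_0\times S$. Both induce bijections in degree $n-1$ and injections in degree $n$. The exact sequences of the pairs then show that $H^n(Z\times S,Z_0\times S)\to H^n(T,T_0)$ is injective. So $\alpha\times\sigma=\gamma\times1$, and the Künneth formula gives $\alpha=0$.

**Lemma 1.2.** Let $g$ be a linear form and $G$ a quadratic form on a Euclidean space, and let

$$E=\{v:|v|\le1,\ g(v)\ge0,\ G(v)\ge\theta\}.$$

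If $\theta\le0$, then $E$ is contractible. If $\theta>0$ and $G(v)\ge\theta|v|^2$ on a subspace of dimension $l\ge1$, then $E$ is nonempty and $\tilde H^i(E)=0$ for $i\le l-2$.

*Proof.* In the first case $E$ is star-shaped about $0$. In the second it is clearly nonempty, so we may suppose $l\ge2$. Put

$$A=\{v:|v|=1,\ G(v)\ge\theta\},\qquad A_\pm=A\cap\{\pm g\ge0\}.$$

Radial motion is a deformation retraction of $E$ onto $A_+$. Let $l'\ge l$ be the number of nonnegative eigenvalues of $G-\theta|\cdot|^2$. Shrinking the components along the negative eigenspaces and normalizing, we see that $A$ has the homotopy type of $S^{l'-1}$. This settles the case $g=0$.

If $g\ne0$, the same argument in $\ker g$ shows that $A_+\cap A_-$ has the homotopy type of a nonempty sphere. For $i\le l-2$ the Mayer–Vietoris sequence embeds $\tilde H^i(A_+)\oplus\tilde H^i(A_-)$ in $\tilde H^i(A_+\cap A_-)$, which has dimension at most one. The two summands are isomorphic because $A_-=-A_+$. Hence both vanish.

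Now fix $\varphi$. Let $\hat{\mathcal A}$ be the set of all mappings

$$\hat a(z)=a(z)+b_zw+\tau\varphi(z)-m\qquad(a\in\mathcal A,\ w\in V,\ \tau\ge0,\ m\in M),\tag{5}$$

and for $\kappa\ge0$ put $G^\kappa_{z,\Lambda}(v)=\Lambda B_z(v)+\kappa|b_zv|^2$.

**Lemma 1.3.** Condition (2) fails if and only if $\Lambda\hat a(z)>0$ for some $\hat a\in\hat{\mathcal A}$. Condition (3) fails if and only if, for some $\kappa$, the form $G^\kappa_{z,\Lambda}$ is positive definite on a subspace of dimension $j+k$. The points of $Z$ having a $j$-multiplier form a compact set.

*Proof.* Clearly (2) implies $\Lambda\hat a(z)\le0$ for all $\hat a$. For the converse, multiply $w$, $\tau$ and $m$ in turn by large numbers, and use $\varphi(z)\in M$.

If (3) fails, choose $L_1\subset\ker b_z$ on which $\Lambda B_z$ is positive definite, and $L_2$ with $L_2\cap\ker b_z=\{0\}$, so that $L=L_1\oplus L_2$ has dimension $j+k$. Then $L\cap\ker b_z=L_1$. By compactness of the unit sphere of $L$, the form $G^\kappa_{z,\Lambda}$ is positive definite on $L$ for large $\kappa$. Conversely, if such a subspace $L$ exists, then $\Lambda B_z$ is positive definite on $L\cap\ker b_z$, whose dimension is at least $j+k-\operatorname{rank}b_z$.

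By (I), both criteria for failure are open conditions on $(z,\Lambda)\in Z\times S$. This gives the last assertion.

**Lemma 1.4.** Let $Z'\subset Z$ be a compact set no point of which has a $j$-multiplier, and let $\alpha\in H^j(Q,Z_0)$. Let $\rho:Z\to[0,1]$ be continuous and vanish on $Z_0$ and outside $Z'$. Assume (I), and either (III), or (II) and $\rho\equiv1$.

Then there is $r>0$ with the following property. If $|y|\le r$ and a compact set $Z_1\subset Z$ carries $\alpha$, then $\alpha$ is carried by a compact set $Z_2$ each of whose points $q$ satisfies, for some $z\in Z_1$,

$$\Phi(q)-\Phi(z)+\varphi(z)\in\rho(z)^2y+M,\tag{6}$$

with $q\in C$ if $\rho(z)>0$, and $q=z$ if $\rho(z)=0$.

*Proof.* By Lemma 1.3 and the compactness of $Z'\times S$, we can choose $\hat a_1,\dots,\hat a_h\in\hat{\mathcal A}$, a finite-dimensional subspace $V_0\subset V$ with a Euclidean norm, and $\kappa,\delta>0$, so that each $(z,\Lambda)\in Z'\times S$ satisfies at least one of the conditions

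$$d(z,\Lambda):=\max_i\Lambda\hat a_i(z)\ge\delta,\tag{7}$$

$$G^\kappa_{z,\Lambda}(v)\ge\delta|v|^2\ \text{ on some }(j+k)\text{-dimensional subspace of }V_0.\tag{8}$$

Let $a_i,w_i,\tau_i,m_i$ be the data of $\hat a_i$ in (5). We may suppose $w_i\in V_0$. If $V\ne\{0\}$, we include the zero mapping among the $\hat a_i$. If $V=\{0\}$, then (7) always holds. In both cases $d\ge0$ on $Z'\times S$.

Let $D$ be the closed unit ball of $V_0$ and $P=\Delta\times D$. Let $T$ be the closed set of all $(z,\Lambda,s,v)\in Z\times S\times P$ such that either $\rho(z)=0$, or

$$\Lambda b_zv\ge0\quad\text{and}\quad G^\kappa_{z,\Lambda}(v)+\sum s_i\Lambda\hat a_i(z)\ge\delta.\tag{9}$$

If $\rho(z)=0$, the fibre over $(z,\Lambda)$ is $P$. Otherwise $z\in Z'$. Moving $s$ along a segment to a vertex at which the maximum in (7) is attained, we retract the fibre by deformation onto a copy of

$$\{v\in D:\Lambda b_zv\ge0,\ G^\kappa_{z,\Lambda}(v)\ge\delta-d(z,\Lambda)\}.$$

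If (7) holds, the first case of Lemma 1.2 applies. If not, then $0<\delta-d\le\delta$, and by (8) the second case applies with $l=j+k$. So $T$ has property (a) of Lemma 1.1.

We next construct $\Psi$. Take $\xi$ for $a_1,\dots,a_h$, the set $2D$ and small $\eta,\varepsilon$. Write $e=\varepsilon\rho(z)$ and define on $Z\times P$

$$\zeta=\xi_e\Big(z,s,v+e\sum s_iw_i\Big),\qquad\Xi=\Phi(\zeta)-\Phi(z)+\varphi(z),$$

$$\Theta=e\,b_zv+e^2\Big(B_z(v)+\sum s_i\hat a_i(z)\Big).$$

By (5), $a_i(z)+b_zw_i=\hat a_i(z)-\tau_i\varphi(z)+m_i$. For small $\varepsilon$ the vector $(1-e^2\sum s_i\tau_i)\varphi(z)+e^2\sum s_im_i$ belongs to $M$. Also $B_z(v+e\sum s_iw_i)-B_z(v)=O(\varepsilon)$ uniformly. Hence, for $\eta$ and $\varepsilon$ small enough, (1) gives

$$\operatorname{dist}(\Xi-\Theta,M)\le e^2\delta/4.$$

Put $r=\varepsilon^2\delta/4$, let $|y|\le r$, and set

$$\Psi=\Xi-\operatorname{pr}_M(\Xi-\Theta)-\rho(z)^2y,$$

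where $\operatorname{pr}_M$ is the nearest point projection. Then $\Psi$ is continuous and $|\Psi-\Theta|\le e^2\delta/2$. At every zero of $\Psi$ the point $q=\zeta$ satisfies (6).

Property (b) is clear where $\rho(z)=0$, since $\Psi=0$ there. At any other point of $T$, (9) allows us to write

$$\Psi=e\,b_zv+e^2\Psi_1,\qquad|\Psi_1|\le K,\qquad\Lambda\Psi_1\ge\delta/2-\kappa|b_zv|^2,$$

with a constant $K$ independent of $\varepsilon$ and $y$. Suppose $\Psi=-t\Lambda$ with $t>0$. Since $\Lambda b_zv\ge0$, we have $t\le-e^2\Lambda\Psi_1\le Ke^2$. Therefore $|b_zv|\le2Ke$, and

$$\Lambda\Psi_1\ge\delta/2-4\kappa K^2\varepsilon^2>0$$

if $\varepsilon$ was chosen small. This forces $t<0$, a contradiction.

Apply Lemma 1.1 over the pair $(Z_1,Z_1\cap Z_0)$. If $(Y,Y_0)$ is the resulting pair of zero sets and $\pi$ is the projection to $Z_1$, then $\pi^*\alpha\ne0$. Both $\pi$ and $\zeta$ map $(Y,Y_0)$ into $(Q,Z_0)$, because $\rho=0$ on $Z_0$.

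It remains to see that $\zeta^*\alpha=\pi^*\alpha$. Represent $\alpha$ on the nerve of an open cover of $Q$. We may take $\eta$ so small from the start that for each $z\in Z$ the open ball of radius $2\eta$ about $z$ lies in a member $U_z$ of this cover. The inverse images under $\pi$ of the corresponding balls of radius $\eta$ cover $Y$, and both $\pi$ and $\zeta$ send the one indexed by $z$ into $U_z$. So the same simplicial mapping of nerves computes $\pi^*\alpha$ and $\zeta^*\alpha$. Thus $Z_2=\zeta(Y)$ carries $\alpha$.

*Proof of Theorem 1.* If no point has a $j$-multiplier, apply Lemma 1.4 with $Z'=Z_1=Z$, $Z_0=\emptyset$, $\rho\equiv1$ and $\varphi=\Phi|Z$. Relation (6) becomes $\Phi(q)\in y+M$. Hence $rW\subset R(\alpha)$, and $\alpha$ is not critical. Q.E.D.

*Proof of Theorem 2.* After replacing $Q$ by a neighbourhood of $Z$, we may extend $\alpha$ to a class in $H^j(Q,Z_0)$. Suppose the conclusion false. By Lemma 1.3 there is $\gamma>0$ such that $Z'=\{z\in Z:|J(z)-c|\le2\gamma\}$ misses $Z_0$ and has no point with a $j$-multiplier. Choose $\rho$ equal to $1$ where $|J-c|\le\gamma$ and to $0$ outside $Z'$, and take $r$ from Lemma 1.4.

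By (4), some compact $Z_1\subset Z\cap C$ carries $\alpha$ and has $\max_{Z_1}J<c+\min(\gamma,r)$. With $y=(-r,0)$ we obtain a compact set $Z_2\subset C$ carrying $\alpha$, for whose points

$$\Gamma(q)\in N,\qquad J(q)\le J(z)-r\rho(z)^2.$$

Thus $Z_2\subset Z\cap C$. If $J(z)\ge c-\gamma$, then $\rho(z)=1$ and $J(q)<c$. Otherwise $J(q)\le J(z)<c$. So $\max_{Z_2}J<c$, contrary to (4). Q.E.D.

**Remark 1.1.** Let us deduce Theorem 1 of [11], using its hypotheses and its notation $G,G',H,C',\bar x,\bar q$. Take for our $Q$ the domain of $H$, and intersect $C$ with it. Put

$$\Phi=GH,\qquad\Phi'=G'\circ(-\bar K_x^{-1}\bar K_q),\qquad Z=\{\bar q\},\qquad V=\{0\}.$$

If the system is critical in the sense of [11], so is the class $1$. Let $q^0,\dots,q^k\in C'$. Lemmas 1.1 and 1.2 of [11] and the $M$-convexity of $\Phi'$ give, for small $\varepsilon$ and all $s$ in the simplex,

$$\Phi\Big(\bar q+\varepsilon^2\sum s_iq^i\Big)\in\Phi(\bar q)+\varepsilon^2\Big(\sum s_i\Phi'(q^i)+\tfrac\eta2W\Big)+M.$$

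Condition (III) of [11] replaces the argument of $\Phi$ by an arbitrarily close continuous mapping into $C$. So our condition (II) holds with $\mathcal A=\{\Phi'(q^0),\dots,\Phi'(q^k)\}$.

By Theorem 1, any $k+1$ points of the convex set $E=R_+G(\bar x)+\Phi'(C')-M$ lie in a closed half-space with $0$ on its boundary. Hence $0\notin\operatorname{int}E$, and some $\Lambda\ne0$ is nonpositive on $E$. This yields $\Lambda\in M^*$, $\Lambda G(\bar x)=0$ and $\Lambda\Phi'\le0$ on $C'$, which is the conclusion of [11].

**Remark 1.2.** The bound (3) cannot be lowered for any $j,k\ge1$. Let $Q=C=S^j\times R^{k-1}$, let $J$ be the height on the sphere, $\Gamma$ the second projection, $N=\{0\}$, and $\alpha$ the fundamental class. Let $\mathcal A=\{0\}$, and let $V=\mathfrak{so}(j+1)\times R^{k-1}$ act by exponentials and translations. The only point at level $c$ is the north pole. There the rank is $k-1$ and the index is $j$.

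## 2. Variations of compact families of differential equations.

We now verify (I) and (III) for control systems.

Let $\mathcal K$ be a convex set of vector fields on $R^n$, compact for $C^1$ convergence on bounded sets, such that $|g(\sigma)|\le L(1+|\sigma|)$ for a constant $L$ and all $g\in\mathcal K$. Let $\mathcal R$ be the set of measurable mappings $t\mapsto f(\cdot,t)$ from $[0,1]$ into $\mathcal K$, identified when they agree almost everywhere. We use a weighted form of the norm in [11]:

$$\|f\|=\sup_{\sigma,t',t''}\ \frac1{1+|\sigma|^2}\Big|\int_{t'}^{t''}f(\sigma,t)\,dt\Big|.\tag{10}$$

Let $F\subset\mathcal R$ be nonempty and *convex-under-switching* in the sense of Halkin and Neustadt (see [11]): if $f^1,f^2\in F$ and $0<\theta<1$, then $\chi_{[0,\theta]}f^1+\chi_{(\theta,1]}f^2\in F$. Let $\bar F$ be its closure in $\mathcal R$, and put

$$Q=R^n\times\bar F,\qquad C=R^n\times F.$$

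The elements of $Q$ are the *relaxed* processes and those of $C$ the *ordinary* ones. For $q=(\omega,f)$, let $x_q$ solve $\dot x=f(x,t)$, $x(0)=\omega$. Given a $C^1$ mapping $p(\sigma_0,\sigma_1)$ from $R^n\times R^n$ into $R^k$, put $\Phi(q)=p(x_q(0),x_q(1))$.

For $z=(\omega,f)$ and $q'=(\omega',f')$ in $Q$, let $y=y_{z,q'}$ solve

$$\dot y=f_\sigma(x_z,t)y+f'(x_z,t)-f(x_z,t),\qquad y(0)=\omega'.\tag{11}$$

Put $a_{q'}(z)=p_{\sigma_0}y(0)+p_{\sigma_1}y(1)$, the derivatives of $p$ being taken at the endpoints of $x_z$. Let $\mathcal A$ consist of these mappings and of $0$. In general we take $V=\{0\}$.

Second-order variations are available in the *smooth autonomous case*. By this we mean that $\mathcal K$ is compact for $C^2$ convergence on bounded sets, $p$ is $C^2$, and $f(\sigma,\theta(t))$ belongs to $F$ whenever $f\in F$ and $\theta$ is an increasing piecewise affine homeomorphism of $[0,1]$. In this case $V$ is the space of pairs $v=(v^0,v^1)$, where $v^0\in R^n$ and $v^1$ is a real step function on $[0,1]$ with zero integral. We define $b_zv$ and $B_z(v)$ as the coefficients of $\varepsilon$ and $\varepsilon^2$ in the Taylor expansion of $p(x(0),x(1))$, where

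$$\dot x=(1+\varepsilon v^1(t))f(x,t),\qquad x(0)=\omega+\varepsilon v^0.$$

These are the variations of time used by Agrachev and Gamkrelidze [3]. For a bang-bang process they include the displacements of the switching times.

**THEOREM 3.** *Under the above assumptions, $\bar F$ is compact and convex, and $\Phi$ is continuous. Conditions* (I) *and* (III) *hold for every compact $Z\subset Q$ and every closed convex cone $M$.*

The proof uses two lemmas, both based on classical arguments.

**Lemma 2.1.** The set $\mathcal R$ is compact, and $q\mapsto x_q$ is continuous from $R^n\times\mathcal R$ into $C([0,1],R^n)$.

*Proof.* Suitably weighted evaluations at a countable dense set of points embed $\mathcal K$ affinely as a compact convex subset of $\ell^2$. Then $\mathcal R$ becomes a bounded closed convex subset of $L^2([0,1],\ell^2)$, so every sequence in $\mathcal R$ has a subsequence converging weakly in $\mathcal R$. Along it the integrals in (10) converge for all $t',t''$ and a dense set of $\sigma$. Equicontinuity and the growth bound give convergence in the norm (10).

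Let $(\omega_l,f_l)\to(\omega,f)$, with trajectories $x_l$ and $x$. These stay in a fixed ball, on which the fields of $\mathcal K$ have a common Lipschitz constant. Approximating $x$ by step functions, we see that $\int_0^t(f_l-f)(x(s),s)\,ds\to0$ uniformly in $t$. Gronwall's lemma gives $x_l\to x$.

**Lemma 2.2.** The set $\bar F$ is convex. There is a continuous mapping $I:\bar F\times[0,1]\to\bar F$ such that $\|I(f,\tau)-f\|\le\tau$, and $I(f,\tau)\in F$ for $\tau>0$.

*Proof.* We begin with the chattering construction (cf. [11, Lemma 2.3]). Let $f^1,\dots,f^h\in F$ and $s\in\Delta$. Cut $[0,1]$ into $l$ equal intervals, and cut each of these into consecutive pieces in the proportions $s_1,\dots,s_h$. Let $\chi_i$ be the characteristic function of the union of the $i$-th pieces. Then $\sum\chi_if^i$ belongs to $F$ and depends continuously on $s$.

The integral of $\chi_i-s_i$ over any interval is at most $2/l$ in absolute value. So $\|\sum(\chi_i-s_i)f^i\|\to0$ as $l\to\infty$, uniformly in $s$, when the $f^i$ are step functions of $t$. The same holds for arbitrary $f^i$, by $L^1$ approximation with respect to the norm $\sup|g(\sigma)|/(1+|\sigma|^2)$, for which $\mathcal K$ is compact.

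The closed convex hull $F'$ of $F$ is compact. By a partition of unity, its identity mapping is uniformly approximated by mappings $f\mapsto\sum s_i(f)f^i$, with finitely many $f^i\in F$ and continuous $s:F'\to\Delta$. Combining this with chattering, we obtain continuous mappings $I_l:F'\to F$ with

$$\|I_l(f)-f\|\le2^{-l-2},\qquad l=0,1,\dots$$

In particular $F'=\bar F$. For $\tau=2^{-l-1}(1+\theta)$ with $0\le\theta\le1$, put

$$I(f,\tau)=\chi_{[0,\theta]}I_l(f)+\chi_{(\theta,1]}I_{l+1}(f),$$

and put $I(f,0)=f$. The definitions agree at the points $\tau=2^{-l}$, and $I$ is continuous with values in $F$ for $\tau>0$. Finally $\|I(f,\tau)-f\|\le2^{-l-2}+2^{-l-3}\le\tau$, which also gives continuity at $\tau=0$.

*Proof of Theorem 3.* Only (I) and (III) remain to be checked. Fix $a_1,\dots,a_h\in\mathcal A$ and a finite-dimensional subspace $V_0\subset V$. Write $a_i=a_{q^i}$, $q^i=(\omega^i,f^i)$. Indices belonging to the zero mapping are omitted from the sums below. For $z=(\omega,f)\in Z$ and small $(\mu,v)\in R^h\times V_0$, consider

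$$\dot x=(1+v^1(t))f_\mu(x,t),\qquad x(0)=\omega+v^0+\sum\mu_i\omega^i,\tag{12}$$

where $f_\mu=f+\sum\mu_i(f^i-f)$.

The solutions stay in a fixed ball. On this ball the right-hand side and its first derivatives in $(x,\mu,v)$ are bounded and equicontinuous, uniformly in $t$ and $z$, because $\mathcal K$ is compact. By the variational equations and Gronwall's lemma, the solution is $C^1$ in $(\mu,v)$, with derivatives bounded and equicontinuous uniformly in $t$ and $z$. In the smooth autonomous case the same holds for second derivatives. The derivative with respect to $\mu_i$ at the origin is $y_{z,q^i}$.

Multiplication by a step function is continuous for the norm (10). So for fixed small $v$ and $\mu\ge0$ the solution of (12) is continuous in $z$, by Lemma 2.1 applied to the compact convex set $[0,2]\mathcal K$. The quantities $y_{z,q^i}$, $b_zv$ and $B_z(v)$ are uniform limits of difference quotients, and are therefore continuous in $z$. This proves (I).

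Now replace $(\mu,v)$ in (12) by $(\varepsilon^2s,\varepsilon v)$, with $s\in\Delta$ and $v$ in a compact set $D\subset V_0$. Taylor's formula gives, uniformly,

$$p(x(0),x(1))=\Phi(z)+\varepsilon b_zv+\varepsilon^2\Big(B_z(v)+\sum s_ia_i(z)\Big)+o(\varepsilon^2).\tag{13}$$

When $V=\{0\}$, only first derivatives are used here.

Put $\theta(t)=t+\varepsilon\int_0^tv^1$ and $\tilde f(\sigma,t)=f_{\varepsilon^2s}(\sigma,\theta^{-1}(t))$. For any $g\in\mathcal R$,

$$\int_0^tg(\sigma,\theta^{-1}(t'))\,dt'=\int_0^{\theta^{-1}(t)}(1+\varepsilon v^1(t'))\,g(\sigma,t')\,dt'.$$

So the change of time is jointly continuous in $(g,\varepsilon,v)$ for small $\varepsilon$. It preserves $F$, and therefore $\bar F$. As $\bar F$ is convex, $\tilde q=(x(0),\tilde f)$ belongs to $Q$. This process depends continuously on $(\varepsilon,z,s,v)$ and equals $z$ for $\varepsilon=0$. Its trajectory is $x\circ\theta^{-1}$, so $\Phi(\tilde q)$ is given by (13).

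Finally put

$$\xi_\varepsilon(z,s,v)=\big(x(0),\,I(\tilde f,\tau(\varepsilon))\big).$$

Here $\tau$ is continuous, $\tau(0)=0$, and for $\varepsilon>0$ the number $\tau(\varepsilon)$ is positive and so small that the trajectory changes by at most $\varepsilon^3$. Such a function exists because $q\mapsto x_q$ is uniformly continuous on compact sets. Then (III) follows from (13). Q.E.D.

For later use, note that with $V=\{0\}$ the construction gives, uniformly in all variables,

$$x_{\xi_\varepsilon(z,s,0)}=x_z+\varepsilon^2\sum s_iy_{z,q^i}+o(\varepsilon^2).\tag{14}$$

## 3. The maximum principle at minimax levels of control problems.

We keep the assumptions of section 2, with $k=m+1$ and $p=(p_0,\dots,p_m)$. Write $\Phi=(J,\Gamma)$, so that $J$ is the cost. Let $N$ be a closed convex cone in $R^m$ and put

$$\mathcal M=\{q\in Q:\Gamma(q)\in N\},\qquad\mathcal M^\beta=\{q\in\mathcal M:J(q)\le\beta\}.$$

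Throughout this section we assume that the initial states of the processes in $\mathcal M$ form a bounded set. Then $\mathcal M$ is compact.

A process $z=(\omega,f)\in\mathcal M$ is an *extremal* if there are a nonzero $\Lambda=(\lambda_0,\lambda)$ and an absolutely continuous function $\psi$ such that

$$\lambda_0\le0,\qquad\lambda\in N^*,\qquad\lambda\Gamma(z)=0,\tag{15}$$

$$\dot\psi=-\psi f_\sigma(x_z,t),\qquad\psi(0)=-\Lambda p_{\sigma_0},\qquad\psi(1)=\Lambda p_{\sigma_1},\tag{16}$$

$$\int_0^1\psi(t)f(x_z(t),t)\,dt=\max_{f'\in\bar F}\int_0^1\psi(t)f'(x_z(t),t)\,dt.\tag{17}$$

**THEOREM 4.** *Under the assumptions of section 2 and of this section, let $\beta\le\infty$, let $Z_0\subset\mathcal M^\beta$ be closed (possibly empty), and let $\alpha\in H^j(\mathcal M^\beta,Z_0)$. Let $c(\alpha)$ be the infimum of $\max_YJ$ over the compact sets $Y\subset\mathcal M^\beta$ of ordinary processes which carry $\alpha$.*

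*If $c(\alpha)$ is finite and $J<c(\alpha)$ on $Z_0$, there is a relaxed extremal $z$ with $J(z)=c(\alpha)$. In the smooth autonomous case, $z$ and its multiplier can be chosen so that, in addition,*

$$\operatorname{ind}\big(\Lambda B_z|\ker b_z\big)\le j+m-\operatorname{rank}b_z.\tag{18}$$

*Proof.* Theorems 2 and 3 give a point $z$ at level $c(\alpha)$ with a $j$-multiplier $\Lambda$. The first two conditions in (2) are (15), and (3) is (18). Define $\psi$ by the differential equation and the terminal condition in (16). By (11), $\frac d{dt}(\psi y)=\psi\,(f'-f)(x_z,t)$, and hence

$$\Lambda a_{q'}(z)=(\Lambda p_{\sigma_0}+\psi(0))\,\omega'+\int_0^1\psi\,(f'-f)(x_z,t)\,dt.\tag{19}$$

This is nonpositive for all $\omega'\in R^n$ and $f'\in\bar F$. Taking $f'=f$ gives the initial condition in (16), and taking $\omega'=0$ gives (17). Q.E.D.

For example, let $Z_0=\{q_0,q_1\}$ consist of two ordinary admissible processes, and let $\alpha\in H^1(\mathcal M,Z_0)$ be the coboundary of the characteristic function of $q_1$. A compact set carries $\alpha$ exactly when one of its components contains both points. Theorem 4 is then a mountain pass theorem. The infimum of $\max J$ over continua of ordinary admissible processes joining $q_0$ to $q_1$ is the cost of a relaxed extremal, provided it is finite and exceeds $J(q_0)$ and $J(q_1)$.

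The family $\bar F$ is itself convex-under-switching, so Theorem 4 applies to it as well. Denote the corresponding values by $\bar c(\alpha)$. Clearly $\bar c(\alpha)\le c(\alpha)$, with the convention $\inf\emptyset=\infty$. If $0\ne\alpha\in H^j(\mathcal M)$, then $\mathcal M^{\bar c(\alpha)}$ carries $\alpha$, by continuity of Čech cohomology. The next theorem extends to all degrees Warga's principle that a relaxation gap implies abnormality.

**THEOREM 5.** *Under the same standing assumptions, let $0\ne\alpha\in H^j(\mathcal M)$ and suppose $\bar c(\alpha)<c(\alpha)\le\infty$. Then there is a relaxed extremal $z$ with $J(z)\le\bar c(\alpha)$ and $\lambda_0=0$. In the smooth autonomous case it can be chosen so that this abnormal multiplier satisfies* (18).

*Proof.* Choose $c'$ with $\bar c(\alpha)<c'<c(\alpha)$. Extend $\alpha$ to a neighbourhood of $\mathcal M$, which we take as the ambient space. For the mapping $(J-c',\Gamma)$ and the cone $R_-\times N$ we have $0\notin R(\alpha)$, so $\alpha$ is critical. Theorem 1, with $Z=\mathcal M^{\bar c(\alpha)}$, gives a point $z$ and a $j$-multiplier such that

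$$\lambda_0(J(z)-c')+\lambda\Gamma(z)=0.$$

Both terms are nonnegative, so both vanish. Since $J(z)<c'$, we get $\lambda_0=0$. Relations (16) and (17) follow from (19) as before. Q.E.D.

A gap of positive degree can occur when the minimum itself has none. Take

$$\dot x_1=u\in\{-1,1\},\qquad\dot x_2=\sin^2x_1,\qquad\dot x_3=\dot x_4=0,$$

with $x_1(0)=x_2(0)=0$, $x_3^2+x_4^2=1$, $x_2(1)\le1-x_3$ and $J=x_3$. The minimum $-1$ is attained by ordinary processes. Let $\alpha$ be the pull-back of the fundamental class of the circle. The relaxed processes with $x_1\equiv0$ carry $\alpha$, while no ordinary admissible process has $x_3=1$. Thus $\bar c(\alpha)=1$ and $c(\alpha)=\infty$.

The basic statements of Morse and Lyusternik–Shnirelman theory now follow for the relaxed problem, with no regularity assumption on $\mathcal M$.

**COROLLARY.** (a) *If $\beta_0<\beta$ and no extremal has cost in $(\beta_0,\beta]$, then $H^*(\mathcal M^\beta,\mathcal M^{\beta_0})=0$. In the smooth autonomous case, the group of degree $j$ vanishes as soon as no extremal with cost in this interval has a multiplier satisfying* (18).

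(b) *If $H^*(\mathcal M)$ contains $l$ classes of positive degree with nonzero product, there are at least $l+1$ relaxed extremals.*

*Proof.* (a) Let $\alpha$ be a nonzero class of degree $j$. By continuity it vanishes on $(\mathcal M^{\beta_0+\gamma},\mathcal M^{\beta_0})$ for some $\gamma>0$. Hence $\beta_0<\bar c(\alpha)\le\beta$, and Theorem 4 gives a contradiction.

(b) Let $\alpha_1,\dots,\alpha_l$ be the classes, and put $\pi_0=1$, $\pi_i=\pi_{i-1}\smile\alpha_i$. The numbers $\bar c(\pi_0)\le\dots\le\bar c(\pi_l)$ are costs of extremals. It suffices to show that they are distinct when there are only finitely many extremals.

Suppose $\bar c(\pi_{i-1})=\bar c(\pi_i)=c$. The class $\alpha_i$ vanishes on a closed neighbourhood $U$, in $\mathcal M$, of the finite set of extremals. The class $\pi_{i-1}$, extended to a neighbourhood of $\mathcal M$, is critical for $(J-c,\Gamma)$ with $C=Q$, because $(-t,0)\notin R(\pi_{i-1})$ for $t>0$. By Theorem 1 it vanishes on $\mathcal M^c\setminus\operatorname{int}U$. Hence the product $\pi_i$ vanishes on $\mathcal M^c$, although this set carries it. Q.E.D.

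**Remark 3.1.** The assumptions of section 2 cover systems $\dot x=f(x,t,u)$, $u\in U$, where $U$ is any compact metric space, $f$ and $f_\sigma$ are continuous, and $|f|\le L(1+|\sigma|)$. One takes for $\mathcal K$ the closed convex hull of the fields $f(\cdot,t,u)$, and for $F$ the family generated by the piecewise constant controls or by the measurable ones. If $f$ does not depend on $t$, $f_{\sigma\sigma}$ is continuous and $p$ is $C^2$, we are in the smooth autonomous case. Thus (18) requires no differentiable or convex structure on $U$.

**Remark 3.2.** The first-order part of Theorem 4 extends to a phase constraint $g(x(t),t)\le0$, with $g$ and $g_\sigma$ continuous. Take $V=\{0\}$. Adjoin to $\Gamma$ the component $\gamma(q)=\max_tg(x_q(t),t)$, to $N$ a factor $R_-$, and to $a_{q'}(z)$ the component

$$\max_t\,(g+g_\sigma y_{z,q'})-\gamma(z),$$

where $g$ and $g_\sigma$ are evaluated along $x_z$. This component is continuous in $z$. By (14) and the convexity of the maximum, (III) still holds, since (1) requires only an upper estimate of $\gamma$.

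Theorem 2 gives a point $z$ at the minimax level and $(\Lambda,\lambda')\ne0$ satisfying (15), $\lambda'\le0$, $\lambda'\gamma(z)=0$ and, for every $q'\in Q$,

$$\min_\nu\Big\{\Lambda a_{q'}(z)+\lambda'\Big(\int(g+g_\sigma y_{z,q'})\,d\nu-\gamma(z)\Big)\Big\}\le0.$$

Here $a_{q'}$ has its original meaning, and $\nu$ runs over the probability measures on $[0,1]$. The expression in braces is affine in $q'$, and affine and weakly continuous in $\nu$. By the minimax theorem, one $\nu$ serves for all $q'$.

The choice $q'=(0,f)$ shows that $\mu=-\lambda'\nu\ge0$ is concentrated where $g=0$. Hence $\Lambda a_{q'}(z)\le\int g_\sigma y_{z,q'}\,d\mu$ for all $q'$, and $(\Lambda,\mu)\ne0$. The computation (19) now gives (16) and (17) with $\psi$ of bounded variation and with the adjoint equation

$$d\psi=-\psi f_\sigma\,dt+g_\sigma\,d\mu,$$

the boundary values being read as $\psi(0-)$ and $\psi(1+)$.
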